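# Forcing strong convergence of the proximal method by the choice of a perturbation on geodesic spaces with curvature bounded above

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a proper lower semicontinuous convex function with a minimizer on a separable admissible complete CAT(1) space. For any positive step sizes, we find a perturbation, depending on $f$ and the step sizes, for which the proximal point algorithm converges strongly from every initial point. We then construct examples showing how far this goes. No choice of a perturbation and step sizes works for all $f$. Separability can be weakened to density less than the dominating number $\mathfrak d$, and no further: on a ball of a Hilbert space or a Hilbert sphere of dimension $\mathfrak d$, one Lipschitz convex function defeats all perturbations and all step sizes.

## 1 Introduction

The proximal point algorithm goes back to Martinet [16], Rockafellar [18], and Brézis and Lions [5]. If a proper lower semicontinuous convex function $f$ on a Hilbert space $H$ has a minimizer and $\sum_n\lambda_n=\infty$, then the iteration

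$$x_{n+1}=\operatorname*{argmin}_{y\in H}\left\{f(y)+\frac1{2\lambda_n}\|y-x_n\|^2\right\}$$

converges weakly to a minimizer. In 1991, Güler [10] showed that the convergence need not be strong. Bauschke, Matoušková and Reich [3] derived another example from a construction of Hundal [11]. Strong convergence is usually recovered by changing the scheme, with additional projections [19] or an anchor point [15].

Bačák [2] extended the weak convergence theorem to complete CAT(0) spaces. For admissible complete CAT(1) spaces, this was done by Kimura and Kohsaka [14] and by Espínola and Nicolae [8], with $\tan d\sin d$ in place of the squared distance.

Kajimura and Kimura [13] considered the iteration

$$x_{n+1}=\operatorname*{argmin}_{y\in X}\left\{f(y)+\frac1{\lambda_n}\varphi(\cos d(y,x_n))\right\}$$

on an admissible complete CAT(1) space $X$. Their perturbation $\varphi$ is strictly decreasing and continuously differentiable, $\varphi(1)=0$, and $\varphi'$ is strictly increasing or nonincreasing. Assuming that the resolvents are single-valued, that $f$ has a minimizer and that $\sum_n\lambda_n=\infty$, they proved that $\{x_n\}$ is Δ-convergent to a minimizer.

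In this paper, we ask whether the freedom to choose $\varphi$ can turn Δ-convergence into strong convergence. The answer depends on the density of $X$. The threshold is the dominating number $\mathfrak d$, a cardinal with $\aleph_1\leqq\mathfrak d\leqq2^{\aleph_0}$.

- Suppose that $X$ has density less than $\mathfrak d$, for instance that $X$ is separable. For every $f$ with a minimizer and all positive step sizes, some $\varphi$ in the class of [13] gives strong convergence from every initial point (Corollary 4.2).
- The dependence of $\varphi$ on $f$ cannot be removed. On a ball of any infinite-dimensional Hilbert space or Hilbert sphere, every choice of $\varphi$ and $\{\lambda_n\}$ fails for some Lipschitz convex function (Theorem 5.4 (i)).
- If the dimension is at least $\mathfrak d$, one such function makes all choices fail, each from a suitable initial point (Theorem 5.4 (ii)).

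The first result also holds in complete CAT(0) spaces. In particular, Güler's example can be repaired by replacing $\|y-x_n\|^2$ with another function of $\|y-x_n\|$, keeping the step sizes. The perturbation we obtain is not explicit, and we claim no rate of convergence.

Three earlier ideas enter the proofs. Minimization over balls of a fixed radius, which corresponds to a degenerate perturbation, terminates in finitely many steps [9]; see also [1, 17]. We use the same count of long steps. The resolvent at a fixed point of the space converges strongly as its parameter tends to infinity; see [8, Theorem 3.5]. Lemma 3.2 is a substitute for this fact for finite products of projections. Finally, our examples follow the principle of [11] that a sequence can turn through angles which are square summable but not summable while losing little of its norm. The examples in [3, 10] concern the quadratic perturbation.

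## 2 Preliminaries

We refer to [6] for CAT(1) spaces. Such a space $X$ is *admissible* if $d(x,y)<\pi/2$ for all $x,y\in X$. We write $tx\oplus(1-t)y$ for the point of the geodesic from $x$ to $y$ at distance $(1-t)d(x,y)$ from $x$. Convexity of sets and functions refers to these geodesics. If $m$ is the midpoint of $x$ and $y$, then

$$2\cos d(m,z)\cos\frac{d(x,y)}2\geqq\cos d(x,z)+\cos d(y,z)\tag{2.1}$$

for all $z\in X$. We need two known facts about an admissible complete CAT(1) space $X$.

**Lemma 2.1** ([7, Proposition 3.5]). *Let $C\subset X$ be nonempty, closed and convex. Each $x\in X$ has a unique nearest point $Px$ in $C$, and*

$$\cos d(x,z)\leqq\cos d(x,Px)\cos d(Px,z)$$

*for all $z\in C$. In particular, $d(Px,z)\leqq d(x,z)$.*

**Lemma 2.2** ([6, Proposition II.1.11]). *For every quadrilateral in $X$, there is a quadrilateral in the unit sphere of $\mathbb R^3$ with the same four side lengths and with diagonals at least as long.*

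By a *perturbation* we mean any continuous strictly decreasing function $\varphi\colon\,]0,1]\to[0,\infty[$ with $\varphi(1)=0$. This includes the class of [13]. We always put $\psi(t)=\varphi(\cos t)$ and

$$R_\lambda x=\operatorname*{argmin}_{y\in X}\left\{f(y)+\frac1\lambda\psi(d(y,x))\right\}.$$

A *proximal sequence* with positive step sizes $\{\lambda_n\}$ is a sequence such that $x_{n+1}\in R_{\lambda_n}x_n$ for all $n$.

The *density* of $X$ is the least cardinality of a dense subset. A family of functions from $\mathbb N$ to $\mathbb N$ is *dominating* if, for every $g\colon\mathbb N\to\mathbb N$, it contains some $h$ with $g(j)\leqq h(j)$ for all large $j$. The *dominating number* $\mathfrak d$ is the least cardinality of such a family. It is uncountable by a diagonal argument. If ZFC is consistent, then each of $\mathfrak d=\aleph_1$ and $\mathfrak d>\aleph_1$ is consistent with it; see [4].

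## 3 Properties of projections onto sublevel sets

In Sections 3 and 4, unless otherwise stated, $X$ is an admissible complete CAT(1) space and $f\colon X\to\,]-\infty,\infty]$ is proper, lower semicontinuous and convex. We assume that $M=\operatorname{argmin}_Xf$ is nonempty, normalize $\min f=0$, and fix $p\in M$.

For $\ell\geqq0$, let $P_\ell$ be the projection onto $C_\ell=\{f\leqq\ell\}$. Let $\mathcal Q_N$ be the set of all compositions of at most $N$ of these projections, including the identity.

The projections need not be nonexpansive. We control them by the function

$$\rho(x,y)=\frac{1-\cos d(x,y)}{\cos d(x,p)\cos d(y,p)},$$

which Jäger and Kaul [12] used for harmonic maps.

**Lemma 3.1.** *For all $N\in\mathbb N$, $Q\in\mathcal Q_N$ and $x,y\in X$,*

$$1-\cos d(Qx,Qy)\leqq\rho(Qx,Qy)\leqq\rho(x,y).$$

*Hence $\bigcup_N\mathcal Q_N$ is equicontinuous at every point.*

*Proof.* The first inequality is clear. It suffices to prove the second for one projection $P=P_\ell$. Put $a=d(x,Px)$, $b=d(y,Py)$ and $D=d(Px,Py)$. Let $\bar x,u,v,\bar y$ be the unit vectors given by Lemma 2.2 for the quadrilateral $x,Px,Py,y$, and put

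$$\xi=\bar x-(\cos a)u,\qquad\eta=\bar y-(\cos b)v.$$

Then $\|\xi\|=\sin a$ and $\|\eta\|=\sin b$. By Lemma 2.1,

$$\langle\bar x,v\rangle\leqq\cos d(x,Py)\leqq\cos a\cos D,$$

so $\langle\xi,v\rangle\leqq0$. Similarly, $\langle\eta,u\rangle\leqq0$. Therefore

$$\cos d(x,y)=\langle\bar x,\bar y\rangle\leqq\cos a\cos b\cos D+\sin a\sin b\leqq1-\cos a\cos b\,(1-\cos D).$$

Since $p\in C_\ell$, Lemma 2.1 also gives

$$\cos d(x,p)\leqq\cos a\cos d(Px,p),\qquad\cos d(y,p)\leqq\cos b\cos d(Py,p).$$

These three inequalities yield $\rho(Px,Py)\leqq\rho(x,y)$. □

**Lemma 3.2.** *For $y\in X$ and $N\in\mathbb N$, the set $\mathcal Q_Ny=\{Qy\mid Q\in\mathcal Q_N\}$ is relatively compact. Consequently, for every $\varepsilon>0$ there is $\delta>0$ such that*

$$z\in\mathcal Q_Ny\ \text{ and }\ f(z)\leqq\delta\quad\Longrightarrow\quad d(z,M)\leqq\varepsilon.$$

*Proof.* If $\ell\leqq\ell'$, then $P_\ell y\in C_{\ell'}$, so Lemma 2.1 gives

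$$\cos d(P_\ell y,P_{\ell'}y)\geqq\frac{\cos d(y,C_\ell)}{\cos d(y,C_{\ell'})}.\tag{3.1}$$

The numbers $\cos d(y,C_\ell)$ lie in $[\cos d(y,p),1]$. Thus every sequence $\{\ell_i\}$ has a subsequence along which they converge to a positive limit. By (3.1), $\{P_{\ell_i}y\}$ is Cauchy along this subsequence. This settles $N=1$.

Suppose that $\mathcal Q_Ny$ is relatively compact, and consider a sequence $\{P_{\ell_i}z_i\}$ with $z_i\in\mathcal Q_Ny$. Passing to subsequences, we may assume that $z_i\to z$ and, by the case $N=1$, that $\{P_{\ell_i}z\}$ converges. By Lemma 3.1, $\{P_{\ell_i}z_i\}$ has the same limit. This completes the induction.

If the last assertion failed, there would be a convergent sequence $\{z_i\}$ with $f(z_i)\to0$ and $d(z_i,M)>\varepsilon$. This is impossible, since its limit lies in $M$ by lower semicontinuity. □

**Lemma 3.3.** *Let $\varphi$ be a perturbation, $\lambda>0$ and $x\in X$. Then $R_\lambda x$ is nonempty, and every $u\in R_\lambda x$ satisfies $u=P_{f(u)}x$. If $\varphi$ is convex, then $R_\lambda x$ is a singleton.*

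*Proof.* Put $F(y)=f(y)+\psi(d(y,x))/\lambda$. If $f(y)<\infty$, then $F(P_{f(y)}x)\leqq F(y)$, with strict inequality unless $y=P_{f(y)}x$. This proves the identity for $u$. It also shows that $F$ has a minimizing sequence in $\mathcal Q_1x$. By Lemma 3.2 and lower semicontinuity, $F$ attains its minimum.

Let $\varphi$ be convex, and let $m$ be the midpoint of two distinct minimizers $u$ and $v$ of $F$. By (2.1), $2\cos d(m,x)>\cos d(u,x)+\cos d(v,x)$. Hence $2F(m)<F(u)+F(v)$, a contradiction. □

In particular, every proximal sequence satisfies $f(x_{n+1})\leqq f(x_n)$ and

$$d(x_{n+1},z)\leqq d(x_n,z)\quad\text{whenever }f(z)\leqq f(x_{n+1}).\tag{3.2}$$

## 4 The proximal point algorithm with a flat perturbation

The projections which produce a proximal sequence depend on its initial point. We apply the same projections to a nearby point of a fixed dense set. After a bounded number of steps, the resulting point lies in a compact set which depends neither on the perturbation nor on the step sizes.

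**Theorem 4.1.** *Suppose that the density of $X$ is less than $\mathfrak d$. Then there is a sequence $\{\varepsilon_j\}$ of positive numbers, depending only on $X$ and $f$, with the following property. If a perturbation $\varphi$ and positive step sizes $\{\lambda_n\}$ satisfy*

$$\varphi\left(\cos\frac1j\right)\leqq\varepsilon_j\min_{j\leqq n\leqq j^3}\lambda_n\tag{4.1}$$

*for all large $j$, then every proximal sequence converges strongly to a minimizer of $f$.*

*Proof.* Let $S$ be a dense subset of $X$ of cardinality less than $\mathfrak d$. By Lemma 3.2, for $y\in S$ and $j\in\mathbb N$ there is $h_y(j)\in\mathbb N$ such that

$$z\in\mathcal Q_{j^3}y\ \text{ and }\ f(z)\leqq\frac{j^2}{h_y(j)}\quad\Longrightarrow\quad d(z,M)\leqq\frac1j.\tag{4.2}$$

The family $\{h_y\}_{y\in S}$ is not dominating. Hence there is $g\colon\mathbb N\to\mathbb N$ such that, for each $y\in S$, we have $g(j)>h_y(j)$ for infinitely many $j$. Put $\varepsilon_j=1/g(j)$.

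Assume (4.1), and let $\{x_n\}$ be a proximal sequence. Put $\ell_n=f(x_{n+1})$ and $s_n=d(x_n,x_{n+1})$. By Lemma 3.3, $x_{n+1}=P_{\ell_n}x_n$. Repeated use of Lemma 2.1 gives

$$0<\cos d(x_1,p)\leqq\prod_{k=1}^n\cos s_k\tag{4.3}$$

for all $n$. Since $(\cos(1/(2j)))^{j^3-j}\to0$, for every large $j$ there is an index $n=n(j)$ with

$$j\leqq n\leqq j^3,\qquad s_n\leqq\frac1{2j}.$$

For this index, put $z=j^{-2}p\oplus(1-j^{-2})x_{n+1}$. By (3.2), for large $j$ we have

$$d(z,x_n)\leqq j^{-2}d(x_1,p)+s_n\leqq\frac1j.$$

Comparing $x_{n+1}$ with $z$ in the definition of $R_{\lambda_n}$, we obtain

$$\ell_n\leqq f(z)+\frac{\psi(1/j)}{\lambda_n}\leqq(1-j^{-2})\ell_n+\varepsilon_j.$$

Thus

$$\ell_{n(j)}\leqq\frac{j^2}{g(j)}\quad\text{for all large }j.\tag{4.4}$$

Let $\varepsilon\in\,]0,1[$ and choose $y\in S$ with $\rho(x_1,y)\leqq1-\cos\varepsilon$. Define $y_1=y$ and $y_{n+1}=P_{\ell_n}y_n$. Lemma 3.1 shows that $d(x_n,y_n)\leqq\varepsilon$ for all $n$.

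Take $j\geqq1/\varepsilon$ such that (4.4) holds and $g(j)>h_y(j)$, and put $n=n(j)$. Then $y_{n+1}\in\mathcal Q_{j^3}y$ and

$$f(y_{n+1})\leqq\ell_n\leqq\frac{j^2}{h_y(j)}.$$

By (4.2), $d(y_{n+1},M)\leqq\varepsilon$, and so $d(x_{n+1},M)\leqq2\varepsilon$. It follows that $\inf_nd(x_n,M)=0$.

By (3.2), $\{d(x_n,M)\}$ is nonincreasing and $d(x_m,x_n)\leqq2d(x_n,M)$ for $m\geqq n$. Therefore $\{x_n\}$ is Cauchy, and its limit belongs to $M$. □

**Corollary 4.2.** *Suppose that the density of $X$ is less than $\mathfrak d$.*

(i) *For any positive step sizes, there is a $C^\infty$ perturbation with strictly increasing derivative such that the resolvents are single-valued and every proximal sequence converges strongly to a minimizer of $f$.*

(ii) *For any perturbation, there are positive step sizes such that every proximal sequence converges strongly to a minimizer of $f$.*

*Proof.* Let $\eta_j$ be the right-hand side of (4.1), and put $b_j=2^{-j}\min_{i\leqq j}\eta_i$. Let $\chi$ be the $C^\infty$ function which vanishes on $]-\infty,0]$ and satisfies $\chi''(t)=e^{-1/t}$ for $t>0$. Note that $0\leqq\chi\leqq1$ on $[0,1]$. Define

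$$\varphi(c)=\sum_{j=1}^\infty b_j\,\chi\left(\cos\frac1{j+1}-c\right).$$

The series and all its termwise derivatives converge uniformly on $]0,1]$. We have $\varphi(1)=0$, and $\varphi'<0<\varphi''$ on $]0,1[$. Moreover,

$$\varphi\left(\cos\frac1i\right)\leqq\sum_{j\geqq i}b_j\leqq\eta_i.$$

Thus (i) follows from Lemma 3.3 and Theorem 4.1. For (ii), take $\lambda_n=\max_{j\leqq n}\psi(1/j)/\varepsilon_j$. □

Part (i) does not require $\sum_n\lambda_n=\infty$. We next record its counterpart for spaces which may be unbounded.

**Corollary 4.3.** *Let $X$ be a complete* CAT(0) *space of density less than $\mathfrak d$, let $f$ be a proper lower semicontinuous convex function on $X$ with a minimizer, and let $\{\lambda_n\}$ be positive. There is a strictly increasing, strictly convex $C^\infty$ function $\psi$ on $[0,\infty[$ with $\psi(0)=0$ such that*

$$x_{n+1}=\operatorname*{argmin}_{y\in X}\left\{f(y)+\frac1{\lambda_n}\psi(d(y,x_n))\right\}$$

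*is well defined and converges strongly to a minimizer of $f$ for every $x_1\in X$.*

*Proof.* Projections onto closed convex sets are now nonexpansive [6, Proposition II.2.4], which replaces Lemma 3.1. They satisfy

$$d(x,Px)^2+d(Px,z)^2\leqq d(x,z)^2$$

for $z$ in the set, which replaces Lemma 2.1. Accordingly, (3.1) and (4.3) become

$$d(P_\ell y,P_{\ell'}y)^2\leqq d(y,C_\ell)^2-d(y,C_{\ell'})^2,\qquad\sum_ks_k^2\leqq d(x_1,p)^2.$$

With these replacements, the proofs of Lemma 3.2, of the first two assertions of Lemma 3.3, and of Theorem 4.1 apply to any continuous strictly increasing $\psi$ with $\psi(0)=0$. The left-hand side of (4.1) is read as $\psi(1/j)$.

Now take $\psi(t)=\sum_jb_j\chi(t-1/(j+1))$, with $b_j$ and $\chi$ as above. It satisfies (4.1). The resolvents are single-valued because $\psi(d(\cdot,x))$ is strictly convex. □

## 5 Examples without strong convergence

Let $H$ be an infinite-dimensional real Hilbert space, and let $\dim H$ be the cardinality of an orthonormal basis. We equip $B=\{x\in H\mid\|x\|\leqq1/2\}$ with either of two metrics:

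- the *flat* metric $d(x,y)=\|x-y\|$;
- the *round* metric, given by $\cos d(x,y)=\langle x,y\rangle+\sqrt{1-\|x\|^2}\sqrt{1-\|y\|^2}$.

The map $x\mapsto(\sqrt{1-\|x\|^2},x)$ identifies the round ball with a closed ball of radius $\pi/6$ in the unit sphere of $\mathbb R\oplus H$. In both cases, $B$ is an admissible complete CAT(1) space of density $\dim H$, and

$$\|x-y\|\leqq d(x,y)\leqq2\|x-y\|.$$

Put $r(x)=d(0,x)$. Let $R$ be the radius of $B$, that is, $1/2$ or $\pi/6$.

**Lemma 5.1.** *There are nonzero closed convex cones $K_1\supset K_2\supset\cdots$ in $\ell^2$ with $\bigcap_kK_k=\{0\}$ such that $D_k(x)=\inf_{z\in K_k}\|x-z\|$ satisfies*

$$D_{k+1}(x)\leqq D_k(x)+\frac{\|x\|}{k+1}.$$

*Proof.* For $s,\theta\geqq0$, put

$$K(s)=\left\{(\xi_i)\in\ell^2\ \middle|\ 0\leqq\xi_i\leqq2e^{-s2^{-i}}\xi_{i+1}\text{ for all }i\geqq1\right\},\qquad T_\theta(\xi_i)=\left(e^{-\theta2^{1-i}}\xi_i\right).$$

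The closed convex cones $K(s)$ decrease, and their intersection is $\{0\}$. The operator $T_\theta$ is injective, maps $K(s)$ into $K(s+\theta)$, and satisfies $\|T_\theta x-x\|\leqq\theta\|x\|$. Since $(2^{-i})\in K(0)$, every $K(s)$ is nonzero.

Put $K_k=K(1+1/2+\dots+1/k)$. The nearest point of $K_k$ to $x$ has norm at most $\|x\|$. Applying $T_{1/(k+1)}$ to it gives the inequality. □

**Lemma 5.2.** *Let $K\subset H$ be a closed convex cone, and let $x\in B$ satisfy $1/8\leqq r(x)\leqq1/4$. If $\eta=\inf_{q\in K}\|x-q\|<1/9$, then there is $z\in K\cap B$ such that*

$$r(z)=R,\qquad d(x,z)\leqq R-r(x)+20\eta^2.$$

*Proof.* We have $\|x\|\geqq\sin(1/8)>1/9$. The point $q\in K$ nearest to $x$ in norm satisfies $\langle x,q\rangle=\|q\|^2=\|x\|^2-\eta^2>0$. Put $z=q/(2\|q\|)$ and $z_0=x/(2\|x\|)$. Then $d(x,z_0)=R-r(x)\geqq1/4$, and

$$0\leqq\langle x,z_0\rangle-\langle x,z\rangle=\frac{\|x\|-\|q\|}2\leqq\frac92\eta^2.$$

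In the flat case, this gives $0\leqq d(x,z)^2-d(x,z_0)^2\leqq9\eta^2$, and hence $d(x,z)-d(x,z_0)\leqq18\eta^2$.

In the round case, it gives $0\leqq\cos d(x,z_0)-\cos d(x,z)\leqq9\eta^2/2$. Both distances lie in $[1/4,\pi/3]$, so

$$d(x,z)-d(x,z_0)\leqq\frac{9\eta^2}{2\sin(1/4)}\leqq20\eta^2.\qquad\square$$

We now define the convex functions. Write $H$ as an orthogonal sum $\bigoplus_{\alpha\in I}H_\alpha$ of copies of $\ell^2$, where $|I|=\dim H$. Let $x^\alpha$ be the component of $x$ in $H_\alpha$. Given functions $h_\alpha\colon\mathbb N\to\mathbb N$, put

$$m_1^\alpha=2,\qquad m_{k+1}^\alpha=(m_k^\alpha)^3+h_\alpha(m_k^\alpha),$$

and

$$G(x)=\sum_{\alpha\in I}\sum_{k=1}^\infty\frac{D_k(x^\alpha)^2}{m_k^\alpha},\qquad f(x)=\frac{G(x)}{w(x)}.\tag{5.1}$$

Here $w=1$ in the flat case, and $w(x)=2\sqrt{1-\|x\|^2}-1$ in the round case.

**Lemma 5.3.** *The function $f$ is Lipschitz and convex on $B$, satisfies $G\leqq f\leqq2G$, and has $0$ as its only minimizer. A proximal sequence which starts in $B\cap H_\alpha$ remains there.*

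*Proof.* Each $D_k$ is sublinear with $0\leqq D_k(x)\leqq\|x\|$, and $\sum_k1/m_k^\alpha\leqq1$. Thus $\sqrt G$ is sublinear and $1$-Lipschitz in norm. It vanishes only at $0$ by Lemma 5.1. The function $w$ is Lipschitz on $B$ with values in $[1/2,1]$. This proves the first sentence, except for convexity in the round case.

In that case, consider $\Phi(u,x)=G(x)/(2u-1)$. It is convex on $]1/2,\infty[\,\times H$, because $s^2/t$ is convex for $t>0$ and nondecreasing in $s\geqq0$. Let $(u,x)$ be the linear midpoint of two points of the spherical ball. Their geodesic midpoint is $(\mu u,\mu x)$, where $\mu\geqq1$ and $\mu u\leqq1$. Since

$$(2\mu u-1)-\mu^2(2u-1)=(\mu-1)(\mu+1-2\mu u)\geqq0,$$

we have $\Phi(\mu u,\mu x)\leqq\Phi(u,x)$. Hence $f$ is midpoint convex, and therefore convex.

Finally, if $x\in B\cap H_\alpha$ and $y\in B\setminus H_\alpha$, then $f(y^\alpha)\leqq f(y)$ and $d(y^\alpha,x)<d(y,x)$. Thus $y\notin R_\lambda x$. □

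**Theorem 5.4.** *Let $B$ carry the flat or the round metric.*

(i) *For every perturbation $\varphi$ and all positive step sizes $\{\lambda_n\}$, there are a Lipschitz convex function $f$ on $B$ with unique minimizer $0$ and a point $x_1\in B$ such that every proximal sequence starting at $x_1$ satisfies*

$$d(x_n,0)\geqq\frac18\quad\text{for all }n\in\mathbb N.$$

(ii) *If $\dim H\geqq\mathfrak d$, then $f$ can be chosen independently of $\varphi$ and $\{\lambda_n\}$.*

*Proof.* Let $\varphi$ and $\{\lambda_n\}$ be given. For $L>0$, put

$$\Lambda(L)=\sup\{\lambda_n\mid\lambda_i<L\text{ for all }i<n\}.$$

This is finite, since at most one of the indices $n$ involved satisfies $\lambda_n\geqq L$. Choose $g\colon\mathbb N\to\mathbb N$ such that

$$g(m)\left(\psi(5/k)-\psi(4/k)\right)\geqq\Lambda(\psi(1)m^3)\quad\text{whenever }5\leqq k\leqq m.\tag{5.2}$$

We show that the function (5.1) has a suitable initial point as soon as some $h_\alpha$ satisfies $h_\alpha(m)\geqq g(m)$ for all large $m$. Then (i) follows by taking every $h_\alpha$ equal to $g$. Part (ii) follows by choosing $\{h_\alpha\}_{\alpha\in I}$ to be a dominating family.

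Fix such an $\alpha$, write $m_k=m_k^\alpha$, and regard the cones $K_k$ as subsets of $H_\alpha$. Note that $m_k>k$ and $m_{k+1}\geqq2m_k$. For $z\in K_k\cap B$, we have

$$f(z)\leqq2\sum_{i>k}\frac1{4m_i}\leqq\frac1{m_{k+1}}<m_k^{-3}.\tag{5.3}$$

Say that $x\in B\cap H_\alpha$ has *rank* $k$ if $m_{k+1}^{-3}<f(x)\leqq m_k^{-3}$. Such a point satisfies $D_k(x)^2\leqq m_kf(x)\leqq k^{-2}$. Hence, by Lemma 5.1 and (5.3),

$$D_{k+1}(x)\leqq\frac2k,\qquad f(z)<f(x)\ \text{ for all }z\in K_{k+1}\cap B.\tag{5.4}$$

Choose $k_0\geqq10^4$ such that $h_\alpha(m)\geqq g(m)$ for $m\geqq k_0$, and choose $x_1\in K_{k_0}\cap B$ with $r(x_1)=1/4$. Let $\{x_n\}$ be a proximal sequence starting at $x_1$. It stays in $H_\alpha$ by Lemma 5.3, and $r(x_n)\leqq1/4$ by (3.2). By (5.3) and the monotonicity of $\{f(x_n)\}$, every nonzero $x_n$ has a rank $k_n\geqq k_0$, and these ranks are nondecreasing.

We first show that

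$$d(x_n,x_{n+1})\leqq\frac5{k_n}\quad\text{whenever }x_n\ne0.\tag{5.5}$$

Put $k=k_n$. For $i<n$, comparison of $x_{i+1}$ with $0$ gives

$$m_{k+1}^{-3}<f(x_n)\leqq f(x_{i+1})\leqq\frac{\psi(1)}{\lambda_i}.$$

Therefore $\lambda_n\leqq\Lambda(\psi(1)m_{k+1}^3)$. Since $m_{k+2}\geqq g(m_{k+1})$, it follows from (5.2) that

$$\frac{\lambda_n}{m_{k+2}}\leqq\psi(5/k)-\psi(4/k).$$

Let $q$ be the point of $K_{k+1}$ nearest to $x_n$ in norm. Then $q\in B$. By (5.3) and (5.4), $f(q)\leqq1/m_{k+2}$ and $d(q,x_n)\leqq4/k$. Comparison of $x_{n+1}$ with $q$ yields

$$\psi(d(x_n,x_{n+1}))\leqq\psi(4/k)+\frac{\lambda_n}{m_{k+2}}\leqq\psi(5/k).$$

This proves (5.5).

We next show by induction that $x_n\ne0$ and

$$r(x_n)\geqq\frac14-1000\sum_{k=k_0-1}^{k_n-1}\frac1{k^2}.\tag{5.6}$$

The right-hand side is at least $1/4-1000/(k_0-2)>1/8$, so this will finish the proof.

The case $n=1$ is clear. Let $n\geqq2$ and assume the claim for all smaller indices. Since $r(x_{n-1})>1/8>5/k_0$, inequality (5.5) gives $x_n\ne0$.

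If $k_n=k_1$, put $b=1$. Otherwise, let $b$ be the largest index with $k_b<k_n$. In both cases, $x_{b+1},\dots,x_n$ all have rank $k_n$, and

$$D_{k_n+1}(x_b)\leqq\frac7{k_b}.$$

Indeed, in the first case this follows from (5.4). In the second, (5.4) and (5.5) give

$$D_{k_n+1}(x_b)\leqq\|x_b-x_{b+1}\|+D_{k_n+1}(x_{b+1})\leqq\frac5{k_b}+\frac2{k_n}.$$

By Lemma 5.2, there is $z\in K_{k_n+1}\cap B$ with $r(z)=R$ and

$$d(x_b,z)\leqq R-r(x_b)+\frac{1000}{k_b^2}.$$

By (5.4), $f(z)<f(x_i)$ for $b<i\leqq n$. Hence (3.2) gives $d(x_n,z)\leqq d(x_b,z)$, and so

$$r(x_n)\geqq R-d(x_n,z)\geqq r(x_b)-\frac{1000}{k_b^2}.$$

In the first case, (5.6) follows from $r(x_1)=1/4$ and $k_1\geqq k_0$. In the second, it follows from the induction hypothesis for $b$ and $k_b\leqq k_n-1$. □

When $\varphi$ and $\{\lambda_n\}$ satisfy the hypotheses of [13, Theorem 4.1], the sequence in Theorem 5.4 is Δ-convergent to $0$. It therefore has no strong limit.

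Combining the two sections, we obtain the exact threshold. On $H$ itself, a perturbation is understood as a term $\psi(\|y-x\|)$ with $\psi$ continuous, strictly increasing and $\psi(0)=0$.

**Corollary 5.5.** *Let $H$ be an infinite-dimensional real Hilbert space, and let $X$ be the flat ball, the round ball, or $H$ itself. The following are equivalent:*

(a) $\dim H<\mathfrak d$;

(b) *for every proper lower semicontinuous convex function on $X$ with a minimizer, there is a perturbation such that all proximal sequences with $\lambda_n=1$ converge strongly to a minimizer.*

*In particular, for $\dim H=\aleph_1$, statement* (b) *is independent of* ZFC*, provided that* ZFC *is consistent.*

*Proof.* Corollaries 4.2 and 4.3 show that (a) implies (b). For the two balls, Lemma 3.3 and Theorem 5.4 (ii) give the converse.

For $X=H$ with $\dim H\geqq\mathfrak d$, use the continuous convex function $G$ from the proof of Theorem 5.4 (ii). Proximal sequences exist for every $\psi$, as noted in the proof of Corollary 4.3, and their norms are nonincreasing. Those starting in $B$ are thus proximal sequences on the flat ball for $\varphi=\psi\circ\arccos$, and Theorem 5.4 (ii) applies.

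The last assertion follows from the independence of $\aleph_1<\mathfrak d$. □

## References

[1] F. Babu, O. P. Ferreira, L. F. Prudente, J.-C. Yao, and X. Zhao, *Ball-proximal point method on a Hadamard manifolds*, arXiv:2605.03815, 2026.

[2] M. Bačák, *The proximal point algorithm in metric spaces*, Israel J. Math. **194** (2013), 689–701.

[3] H. H. Bauschke, E. Matoušková, and S. Reich, *Projection and proximal point methods: convergence results and counterexamples*, Nonlinear Anal. **56** (2004), 715–738.

[4] A. Blass, *Combinatorial cardinal characteristics of the continuum*, in Handbook of Set Theory, Springer, Dordrecht, 2010, 395–489.

[5] H. Brézis and P.-L. Lions, *Produits infinis de résolvantes*, Israel J. Math. **29** (1978), 329–345.

[6] M. R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer-Verlag, Berlin, 1999.

[7] R. Espínola and A. Fernández-León, *CAT(k)-spaces, weak convergence and fixed points*, J. Math. Anal. Appl. **353** (2009), 410–427.

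[8] R. Espínola and A. Nicolae, *Proximal minimization in CAT(κ) spaces*, J. Nonlinear Convex Anal. **17** (2016), 2329–2338.

[9] K. Gruntkowska, H. Li, A. Rane, and P. Richtárik, *The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications*, preprint, 2025.

[10] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. **29** (1991), 403–419.

[11] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. **57** (2004), 35–61.

[12] W. Jäger and H. Kaul, *Uniqueness and stability of harmonic maps and their Jacobi fields*, Manuscripta Math. **28** (1979), 269–291.

[13] T. Kajimura and Y. Kimura, *A convergence theorem by the proximal method with a general perturbation on geodesic spaces with curvature bounded above*.

[14] Y. Kimura and F. Kohsaka, *The proximal point algorithm in geodesic spaces with curvature bounded above*, Linear Nonlinear Anal. **3** (2017); arXiv:1704.05721.

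[15] Y. Kimura and F. Kohsaka, *Two modified proximal point algorithms in geodesic spaces with curvature bounded above*, arXiv:1704.01360, 2017.

[16] B. Martinet, *Régularisation d'inéquations variationnelles par approximations successives*, Rev. Française Informat. Recherche Opérationnelle **4** (1970), 154–158.

[17] P. Richtárik and H. Li, *A sharper theory of ball-proximal optimization: convergence and radius selection*, arXiv:2609.35147, 2026.

[18] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. **14** (1976), 877–898.

[19] M. V. Solodov and B. F. Svaiter, *Forcing strong convergence of proximal point iterations in a Hilbert space*, Math. Program. **87** (2000), 189–202.
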